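\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,dsfont}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\id}{\mathds{1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Lower bounds for single-copy tomography\\ by integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that learning a $d$-dimensional quantum state of rank at most~$r$ to accuracy~$\eps$ in trace distance requires $\Omega\big(r^2d^2/(\eps^2\min\{\ell,d\})\big)$ single-copy measurements with $\ell$ outcomes each, even if they are chosen adaptively. This contains the main theorem of Lowe and Nayak, an $\Omega(d^3/\eps^2)$ bound for adaptive measurements from a fixed set of size $\exp(O(d))$, without the restriction on the set. It also contains their bounds for few outcomes and for low rank. The proof combines one integration by parts on the unitary group with the Cauchy--Schwarz inequality. It uses no packing, entropy inequality, concentration of measure, or estimate for the norm of a random matrix.
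\end{abstract}

\section{Introduction}

\subsection{State tomography with single-copy measurements}

In quantum state tomography, a learner receives $n$ copies of an unknown state $\rho$ on $\C^d$ and must output a state $\hat\rho$ with $\norm{\hat\rho-\rho}_1\le\eps$. If the copies may be measured jointly, the optimal $n$ is of order $d^2/\eps^2$~\cite{OW,HHJ}. If they are measured one at a time, $O(d^3/\eps^2)$ copies suffice~\cite{KRT,GKKT}. Haah, Harrow, Ji, Wu, and Yu~\cite{HHJ} showed that this many are needed when the measurements are fixed in advance.

Lowe and Nayak~\cite{LN} extended the lower bound to learners who choose each measurement \emph{adaptively} from a fixed set of $m$ measurements. Their main theorem~\cite[Theorem~5.6]{LN} states that, for $\eps\in(0,1)$, accuracy $\eps/2$ with constant probability of success requires
\begin{equation}\label{eq:LN}
n\in\Omega\left(\frac{d^3}{\eps^2\,(1+\log(m)/d)}\right).
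\end{equation}
For measurements with $\ell$ outcomes they obtain $\Omega\big(d^4/((\ell+\log m)\eps^2)\big)$. For nonadaptive measurements on states of rank~$r$ they obtain $\Omega(r^2d/\eps^2)$ and $\Omega(r^2d^2/(\ell\eps^2))$. Our purpose is to derive all of these from one elementary argument.

\subsection{Summary of results}

We show in Theorem~\ref{thm:main} that adaptive single-copy tomography of states of rank at most~$r$, using measurements with at most $\ell$ outcomes, requires
\begin{equation}\label{eq:main}
n\ \ge\ \frac{\eta^4}{10^4}\cdot\frac{r^2d^2}{\eps^2\min\{\ell,d\}}
\end{equation}
samples. Here $\eps\le 1/2$ is the accuracy, $\eta>0$ is the probability of success, and $d\ge5/\eta$. The case $r=d$ gives Eq.~\eqref{eq:LN} in its whole range of accuracy and with no dependence on~$m$. The complete proof occupies Sections~\ref{sec:prelim}--\ref{sec:lb}. Appendix~\ref{app} treats larger errors and bounded dimension. Ref.~\cite{LN} also has results on shadow tomography, a different task that we do not address.

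\paragraph{Related work.}
The dependence on $m$ in Eq.~\eqref{eq:LN} was first removed by Chen, Huang, Li, Liu, and Sellke~\cite{CHL}. Acharya, Dharmavarapu, Liu, and Yu~\cite{ADLY} obtained the rate in Eq.~\eqref{eq:main} for $r=d$ and every~$\ell$. Keskin, Luo, Majid, and Radzihovsky~\cite{KLMR} and, independently, Nayak and Zhou~\cite{NZ} gave proofs based on Fisher information, which extend to joint measurements of a bounded number of copies. Ref.~\cite{NZ} gives the rate in Eq.~\eqref{eq:main} for every~$r$ and unrestricted~$\ell$, and is the work closest to ours. These four results are stated for sufficiently small~$\eps$. We are not aware of an earlier adaptive bound with the joint dependence on $r$ and $\ell$, apart from one for binary Pauli measurements that loses a logarithm~\cite{FGLE}. Our main contribution, however, is the proof. Table~\ref{tab} lists what each argument needs in the single-copy case.

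\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|p{4.1cm}|p{8.2cm}}
 & Hard ensemble & Passage from information to estimation error\\ \hline
\cite{LN} & Random packing tailored to the $m$ measurements & Two concentration inequalities on the unitary group; Fano's inequality\\
\cite{CHL} & Gaussian, conditioned on its operator norm & Random matrix norm bound; comparison of volumes of matrix balls\\
\cite{ADLY} & Random signs, rescaled when the norm is large & Random matrix norm bound; Assouad's method with mutual information\\
\cite{KLMR} & Gaussian, conditioned on its operator norm & Log-Sobolev inequality; Gaussian small-ball estimate; Fano's inequality for metric balls\\
\cite{NZ} & Gaussian, smoothly truncated in operator norm & Bound on the Fisher information of the prior; van Trees inequality; amplification of the success probability\\ \hline
Here & Haar measure & One integration by parts; a deterministic inequality for two projectors
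\end{tabular}
\caption{\label{tab}Ingredients of lower bounds for adaptive single-copy tomography. Each proof also bounds the information in one measurement and sums over the $n$ rounds.}
\end{table}

\subsection{Overview of techniques}

We hide a Haar-random projector $\bm P$ of rank~$s$ on~$\C^k$ in the unknown state, with amplitude~$t=2\eps$. The learner is asked to name a projector~$\bm Q$ of the same rank, and is scored by the overlap $\Tr(\bm P\bm Q)/s$. A blind guess scores $s/k$ on average, while successful tomography scores at least~$1/2$. We prove that after $n$ measurements
\[
\frac{\E\Tr(\bm P\bm Q)}{s}\ \le\ \frac sk+\frac{t\sqrt{n\min\{\ell,d\}}}{ks}\,.
\]
The reason is that for fixed $Q$, the overlap minus its mean is an eigenfunction of the Laplacian on the unitary group. Integrating by parts therefore bounds the gain over a blind guess by the gradients of the outcome probabilities. Their logarithmic gradients form a sum of orthogonal increments, whether or not the learner adapts.

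The simplification comes from combining this score with this ensemble. The overlap is nonnegative, so failed runs can be discarded, and a bound on its mean suffices for any constant probability of success. All states in the ensemble are normalized projectors, so trace distance controls the overlap with no exceptional event. Finally, the unitary group has no boundary, so nothing needs to be truncated.

Several ingredients are borrowed, although we prove everything we use in the main text. The states are those of Ref.~\cite[Section~VI.B]{HHJ} and Ref.~\cite[Section~4.3]{LN}. Lemma~\ref{lem:one} gives a bound on Fisher information in the style of Gill and Massar~\cite{GM}, and is close to the single-copy bound in Ref.~\cite{NZ}. The factor $\min\{\ell,d\}$ appears in Refs.~\cite{LN,ADLY}. Lemma~\ref{lem:many} rests on the standard chain rule for Fisher information, which handles adaptivity in Refs.~\cite{BHO,KLMR,NZ} as well. Integration by parts followed by Cauchy--Schwarz is the mechanism behind the van Trees inequality~\cite{GL} and the score attack~\cite{CWZ}. Wahl~\cite{Wahl} developed an inequality of van Trees type with a Haar prior for the classical problem of estimating principal subspaces.

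\section{Preliminaries}\label{sec:prelim}

\subsection{Mathematical background}

\paragraph{Notation.}
We write $\norm X_1$, $\norm X_\F$, and $\norm X$ for the trace, Frobenius, and operator norms of a matrix, and $|v|$ for the Euclidean norm of a vector. As in Ref.~\cite{LN}, trace distance means $\norm{\rho-\sigma}_1$, with no factor of~$1/2$. Projectors are orthogonal, and random variables are in bold.

\paragraph{Derivatives on the unitary group.}
Let $(H_a)$ be the orthonormal basis of the Hermitian $k\times k$ matrices consisting of the matrices $\ketbra jj$ and, for $j<l$, the matrices $(\ketbra jl+\ketbra lj)/\sqrt2$ and $\ii(\ketbra jl-\ketbra lj)/\sqrt2$. Expanding the products shows that for every $k\times k$ matrix~$X$,
\begin{equation}\label{eq:complete}
\sum_a H_aXH_a=\sum_{j,l}\ketbra jl\,X\,\ketbra lj=\Tr(X)\,\id_k\,.
\end{equation}
For a smooth function $f$ on the unitary group $\mathsf U(k)$, define
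\[
\partial_af(U)\coloneqq\frac{\mathrm d}{\mathrm d\theta}f(\mathrm e^{\ii\theta H_a}U)\Big|_{\theta=0}\,,
\qquad \nabla f\coloneqq(\partial_af)_a\,.
\]
If $\bm U$ is Haar-random, then $\E f(\mathrm e^{\ii\theta H_a}\bm U)$ does not depend on~$\theta$. Hence
\begin{equation}\label{eq:invariance}
\E\,\partial_af(\bm U)=0\,.
\end{equation}

\subsection{Single-copy measurements}

A measurement is a finite family $(M_z)$ of positive semidefinite operators on $\C^d$ that sum to~$\id$. On the state $\rho$ it gives outcome $z$ with probability $\Tr(M_z\rho)$. Throughout, $\ell$ is an upper bound on the number of outcomes, with $\ell=\infty$ if none is imposed. Since $\norm{M_z}\le\min\{1,\Tr M_z\}$,
\begin{equation}\label{eq:kappa}
\sum_z\norm{M_z}\ \le\ \kappa\coloneqq\min\{\ell,d\}\,.
\end{equation}

A deterministic adaptive algorithm measures the $i$th copy with a measurement $(M^{y_{<i}}_z)_z$ that depends on the earlier outcomes $y_{<i}$. After seeing the whole sequence $y=(y_1,\dots,y_n)$, it outputs a state~$\hat\rho_y$. A randomized algorithm is a mixture of deterministic ones. If it succeeds with probability at least~$\eta$ on average over an ensemble of states, then so does some deterministic algorithm in the mixture. We only use such averages, so we take all algorithms to be deterministic.

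\section{Ensemble construction}\label{sec:ensemble}

Fix $t\in(0,1]$ and integers $1\le s\le k$ with $s+k=d$, and write $\C^d=\C^s\oplus\C^k$. Let $\Gamma$ be the projector onto the second summand. Hermitian operators on $\C^k$ are extended by zero to $\C^d$ where needed. For $U\in\mathsf U(k)$, let $V_U$ be the matrix formed by the first $s$ columns of~$U$, and define
\[
P_U\coloneqq V_UV_U^\dag\,,\qquad
A_U\coloneqq\begin{pmatrix}\sqrt{1-t^2}\;\id_s\\ t\,V_U\end{pmatrix},\qquad
\Pi_U\coloneqq A_UA_U^\dag\,,\qquad
\rho_U\coloneqq\frac{\Pi_U}{s}\,.
\]
Both $V_U$ and $A_U$ are isometries, so $P_U$ and $\Pi_U$ are projectors of rank~$s$, and $\rho_U$ is a state of rank~$s$. Directly from the definitions,
\begin{equation}\label{eq:facts}
\Gamma\rho_U\Gamma=\frac{t^2}{s}P_U\,,\qquad
\partial_aP_U=\ii[H_a,P_U]\,,\qquad
\partial_a\rho_U=\ii[H_a,\rho_U]\,.
\end{equation}

We need two properties of this ensemble. The first is that nearby states hide overlapping projectors.

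\begin{lemma}\label{lem:sep}
For all $U,W\in\mathsf U(k)$, we have $\norm{\rho_U-\rho_W}_1\ge 2t\,\big(1-\Tr(P_UP_W)/s\big)$.
\end{lemma}
\begin{proof}
Write $\Pi_U-\Pi_W=(\id-\Pi_W)\Pi_U-\Pi_W(\id-\Pi_U)$. The two terms have orthogonal column spaces and orthogonal row spaces, so
\[
s\norm{\rho_U-\rho_W}_1=\norm{(\id-\Pi_W)\Pi_U}_1+\norm{(\id-\Pi_U)\Pi_W}_1\,.
\]
The projector $R\coloneqq\Gamma-P_W$ satisfies $RA_W=0$, and hence $R(\id-\Pi_W)=R$. Therefore
\[
\norm{(\id-\Pi_W)\Pi_U}_1\ge\norm{R\,\Pi_U}_1=t\norm{(\id_k-P_W)V_U}_1
\ge t\Tr\big(V_U^\dag(\id_k-P_W)V_U\big)\,.
\]
The last expression equals $t(s-\Tr(P_UP_W))$. Exchanging $U$ and $W$ gives the same bound for the other term.
\end{proof}

The second is that a slowly varying function has little correlation with the hidden projector.

\begin{lemma}[Integration by parts]\label{lem:parts}
Let $\bm U\in\mathsf U(k)$ be Haar-random, let $f:\mathsf U(k)\to\mathbb R$ be smooth, and let $Q$ be a Hermitian operator on~$\C^k$. Then
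\[
\E\Big[f(\bm U)\Big(\Tr(QP_{\bm U})-\frac sk\Tr Q\Big)\Big]\ \le\ \frac{\norm Q_\F}{2k}\,\E|\nabla f(\bm U)|\,.
\]
\end{lemma}
\begin{proof}
Write $P$ for $P_U$, and let $g(U)\coloneqq\Tr(QP)-(s/k)\Tr Q$. By Eqs.~\eqref{eq:facts} and~\eqref{eq:complete},
\[
\sum_a\partial_a^2P=\sum_a\big(2H_aPH_a-H_a^2P-PH_a^2\big)=2s\,\id_k-2kP\,,
\]
so $\sum_a\partial_a^2g=-2kg$. Applying Eq.~\eqref{eq:invariance} to $f\,\partial_ag$ and summing over $a$ gives
\[
2k\,\E[fg]=\E\langle\nabla f,\nabla g\rangle\le\E\big[\,|\nabla f|\,|\nabla g|\,\big]\,.
\]
Since $\partial_ag=\Tr(H_a\,\ii[P,Q])$, we have $|\nabla g|=\norm{[P,Q]}_\F$. This is at most $\norm Q_\F$, because $[P,Q]=PQ(\id_k-P)-(\id_k-P)QP$ consists, up to sign, of the two off-diagonal blocks of~$Q$.
\end{proof}

\section{Lower bounds for adaptive tomography}\label{sec:lb}

\subsection{Information in the outcomes}

We first bound how fast the probability of a single outcome varies with~$U$.

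\begin{lemma}\label{lem:one}
Let $M$ be positive semidefinite and $q(U)\coloneqq\Tr(M\rho_U)$. Then $|\nabla q|^2\le(4t^2/s)\norm M\,q$.
\end{lemma}
\begin{proof}
Write $\rho$ for $\rho_U$. By Eq.~\eqref{eq:facts}, $\partial_aq=\Tr(H_a\,\ii[\rho,M])$. As $(H_a)$ is an orthonormal basis for the Hermitian operators on the range of~$\Gamma$,
\[
|\nabla q|=\norm{\Gamma[\rho,M]\Gamma}_\F\le2\norm{\Gamma\rho M}_\F
\le2\,\norm{\Gamma\rho^{1/2}}\;\norm{\rho^{1/2}M^{1/2}}_\F\;\norm{M^{1/2}}\,.
\]
The squares of the last three norms are $\norm{\Gamma\rho\Gamma}=t^2/s$, $q$, and $\norm M$, respectively.
\end{proof}

Now fix an adaptive algorithm. On input $\rho_U$, it observes the sequence $y$ with probability
\[
p_y(U)\coloneqq\prod_{i=1}^nq^{y_{<i}}_{y_i}(U)\,,\qquad\text{where}\quad q^{y_{<i}}_z(U)\coloneqq\Tr(M^{y_{<i}}_z\rho_U)\,.
\]
There are finitely many sequences $y$, and each $p_y$ is smooth.

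\begin{lemma}\label{lem:many}
For every $U\in\mathsf U(k)$, we have $\sum_y|\nabla p_y(U)|\le2t\sqrt{n\kappa/s}$.
\end{lemma}
\begin{proof}
All functions are evaluated at~$U$. By Lemma~\ref{lem:one}, a factor $q$ that vanishes has zero gradient. Outcomes and sequences of probability zero therefore contribute nothing to the sums below. Draw $\bm y$ with probabilities $p_y$, and let $\bm v_i\coloneqq\nabla q^{\bm y_{<i}}_{\bm y_i}/q^{\bm y_{<i}}_{\bm y_i}$. By the product rule, $\nabla p_{\bm y}/p_{\bm y}=\sum_i\bm v_i$. Using $\sum_zq^{y_{<i}}_z\equiv1$, Lemma~\ref{lem:one}, and Eq.~\eqref{eq:kappa}, we get
\[
\E[\bm v_i\mid\bm y_{<i}]=\sum_z\nabla q^{\bm y_{<i}}_z=0\,,\qquad
\E\big[\,|\bm v_i|^2\mid\bm y_{<i}\big]\le\frac{4t^2}{s}\sum_z\norm{M^{\bm y_{<i}}_z}\le\frac{4t^2\kappa}{s}\,.
\]
For $j<i$ the vector $\bm v_j$ is determined by $\bm y_{<i}$, so $\E\langle\bm v_i,\bm v_j\rangle=0$. By Cauchy--Schwarz,
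\[
\sum_y|\nabla p_y|=\E\Big|\sum_i\bm v_i\Big|\le\Big(\sum_i\E|\bm v_i|^2\Big)^{1/2}\le2t\sqrt{n\kappa/s}\,.\qedhere
\]
\end{proof}

\subsection{Sample complexity}

From now on $\bm U$ is Haar-random, and $\bm y$ is the sequence of outcomes obtained on input~$\rho_{\bm U}$.

\begin{proposition}\label{prop:overlap}
For each $y$, let $Q_y$ be a Hermitian operator on $\C^k$ with $\norm{Q_y}_\F\le\sqrt s$. Then
\[
\frac{\E\Tr(Q_{\bm y}P_{\bm U})}{s}\ \le\ \frac{\E\Tr Q_{\bm y}}{k}+\frac{t\sqrt{n\kappa}}{ks}\,.
\]
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:parts} with $f=p_y$ and $Q=Q_y$, sum over~$y$, and use Lemma~\ref{lem:many}:
\[
\E\Big[\Tr(Q_{\bm y}P_{\bm U})-\frac sk\Tr Q_{\bm y}\Big]\le\frac{\sqrt s}{2k}\,\E\sum_y|\nabla p_y(\bm U)|\le\frac{t\sqrt{n\kappa}}{k}\,.\qedhere
\]
\end{proof}

It remains to choose the parameters.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1/2]$, $\eta\in(0,1]$, $d\ge5/\eta$, and $1\le r\le d$. Suppose an algorithm makes $n$ possibly adaptive single-copy measurements with at most $\ell$ outcomes each. Suppose that for every state $\rho$ on $\C^d$ of rank at most~$r$, its output is within trace distance $\eps$ of $\rho$ with probability at least~$\eta$. Then
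\[
n\ \ge\ \frac{\eta^4}{10^4}\cdot\frac{r^2d^2}{\eps^2\min\{\ell,d\}}\,.
\]
\end{theorem}
\begin{proof}
Take $t\coloneqq2\eps$, $s\coloneqq\min\{r,\lfloor\eta d/5\rfloor\}$, and $k\coloneqq d-s$. Then $s\ge\eta r/10$, $k\ge4d/5$, and $s/k\le\eta/4$.

For each $y$, let $\rho_{W_y}$ be a state of the ensemble nearest to $\hat\rho_y$ in trace distance, and let $Q_y\coloneqq P_{W_y}$. When the algorithm succeeds, the triangle inequality gives $\norm{\rho_{\bm U}-\rho_{W_{\bm y}}}_1\le2\eps=t$, so $\Tr(Q_{\bm y}P_{\bm U})/s\ge1/2$ by Lemma~\ref{lem:sep}. When it fails, this overlap is still nonnegative. Proposition~\ref{prop:overlap} thus yields
\[
\frac\eta2\ \le\ \frac sk+\frac{2\eps\sqrt{n\kappa}}{ks}\ \le\ \frac\eta4+\frac{2\eps\sqrt{n\kappa}}{ks}\,.
\]
Hence $n\ge\eta^2k^2s^2/(64\eps^2\kappa)\ge\eta^4r^2d^2/(10^4\eps^2\kappa)$.
\end{proof}

\begin{corollary}[Theorems~5.6 and~5.7 of Ref.~\cite{LN}, without the dependence on $m$]\label{cor:LN}
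Let $\eps\in(0,1)$. Tomography of $d$-dimensional states to accuracy $\eps/2$, with any constant probability of success, requires $\Omega(d^3/\eps^2)$ adaptive single-copy measurements. If each has at most $\ell$ outcomes, it requires $\Omega(d^4/(\ell\eps^2))$ of them.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $r=d$ and accuracy $\eps/2$. The finitely many dimensions $d<5/\eta$ are covered by Proposition~\ref{prop:small}.
\end{proof}

The nonadaptive bounds in Ref.~\cite[Corollaries~4.6 and~4.7, Theorems~4.11 and~4.12]{LN} follow in the same way. It makes no difference whether the rank is promised to be exactly~$r$ or at most~$r$. Indeed, a state of smaller rank is a limit of states of rank~$r$, and the distribution of the output is continuous in total variation as a function of the input. On such a state, the algorithm therefore achieves accuracy $\eps+\delta$ with probability at least $\eta$ for every $\delta>0$, and hence also for $\delta=0$.

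\section{Open problems}

The lower bound for shadow tomography in Ref.~\cite[Theorem~6.3]{LN} uses a finite ensemble matched to a list of observables, and such an ensemble cannot be differentiated. Does that bound have an equally elementary proof? Also, our bound loses a factor of $\eta^4$ because it uses only the mean of the overlap. Can higher moments give an equally short argument for exponentially small probabilities of success?

\appendix

\section{Large error and bounded dimension}\label{app}

Theorem~\ref{thm:main} assumes $\eps\le1/2$ and $d\ge5/\eta$. Neither assumption affects the asymptotic rate. We first consider any fixed error below the trivial value~$2$.

\begin{proposition}
Let $\eps\in(0,2)$, $\gamma\coloneqq\eta(1-\eps/2)$, and $d\ge5/\gamma^2$. An algorithm with the guarantee in Theorem~\ref{thm:main} uses $n\ge\gamma^6r^2d^2/(625\,\kappa)$ samples.
\end{proposition}
\begin{proof}
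Take $t\coloneqq1$, $s\coloneqq\min\{r,\lfloor\gamma^2d/5\rfloor\}$, and $k\coloneqq d-s$, so that $\rho_U=P_U/s$. The operator $Q_y\coloneqq\sqrt s\,\Gamma\hat\rho_y^{1/2}\Gamma$ is positive semidefinite and satisfies $\norm{Q_y}_\F\le\sqrt s$, whence $\Tr Q_y\le\sqrt{sk}$. The Powers--St{\o}rmer inequality~\cite{PS} states that $\norm{\rho^{1/2}-\sigma^{1/2}}_\F^2\le\norm{\rho-\sigma}_1$ for positive semidefinite $\rho$ and~$\sigma$. When the algorithm succeeds, it gives
\[
\Tr(Q_{\bm y}P_{\bm U})/s=\Tr\big(\hat\rho_{\bm y}^{1/2}\rho_{\bm U}^{1/2}\big)\ge1-\eps/2\,.
\]
By Proposition~\ref{prop:overlap}, $\gamma\le\sqrt{s/k}+\sqrt{n\kappa}/(ks)$. The claim follows from $\sqrt{s/k}\le\gamma/2$, $k\ge4d/5$, and $s\ge\gamma^2r/10$.
\end{proof}

In bounded dimension all the rates above reduce to $\Omega(1/\eps^2)$, which follows from a standard dimension count.

\begin{proposition}\label{prop:small}
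Let $d\ge2$. An algorithm that learns every pure state on $\C^d$ to accuracy~$\eps$ with probability at least~$\eta$ uses $n\ge\eta/\eps^2-1$ samples.
\end{proposition}
\begin{proof}
Draw a pure state $\psi$ uniformly from the Bloch sphere of a fixed two-dimensional subspace. On this sphere, trace distance equals Euclidean distance. The set of $\psi$ for which a given output $\hat\rho_y$ is correct has diameter at most~$2\eps$. It thus lies in a cap of chordal radius~$2\eps$, and has probability at most~$\eps^2$. The algorithm as a whole is a measurement $(E_y)$ on $n$ copies. Moreover $\psi^{\otimes n}\preceq S$, where $S$ is the projector onto the $(n+1)$-dimensional symmetric subspace of the $n$ qubits. Hence $\eta\le\eps^2\sum_y\Tr(E_yS)=\eps^2(n+1)$.
\end{proof}

\end{document}
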